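# The Price of Concavity in Natural Thresholding Pursuit: Gaussian Measurements at Fixed Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural thresholding pursuit (NTP) of Zhao and Luo was designed to improve on hard thresholding pursuit (HTP). Its recovery guarantee assumes that a regularized objective is concave. We show that, for sufficiently wide Gaussian matrices and the regularizers proposed with the method, this assumption makes NTP identical to HTP, and that NTP can do better without it. We consider $m\sim Cs\log n$ noiseless measurements and a zero initial point. The signal sparsity $s$ and the algorithm's sparsity level $k$ are fixed, and all results hold with probability tending to one as $n\to\infty$.

For even $s$ and $2<C\le (k/s)^{1/4}$, concave NTP with unit steplength cycles on an explicit signal. For $2<C<4$, large even $s$ and large $k/s$, every constant steplength fails on some signal. In contrast, for each $C>2$ and all sufficiently large $k/s$, NTP with the original weighted regularizer, unit steplength and an explicit nonconcave parameter recovers any given $s$-sparse signal within $s$ iterations. Raising this parameter by 3 restores the cycle.

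## I. Introduction

Let $A$ be an $m\times n$ matrix with $m\ll n$, and let $y=Ax$ be the measurements of a signal with at most $s$ nonzero entries. Given an upper estimate $k$ of $s$, one may try to recover $x$ from the problem
$$\min_z\{\|y-Az\|^2:\ \|z\|_0\le k\}.$$
Iterative hard thresholding (IHT) [2] and hard thresholding pursuit (HTP) [3] take a gradient step and keep the $k$ largest magnitudes. Optimal $k$-thresholding [4] keeps instead the $k$ entries that best fit the measurements, at a much higher cost. Zhao and Luo [1] proposed an inexpensive substitute. Their natural thresholding (NT) and natural thresholding pursuit (NTP) correct the hard thresholding choice by minimizing a linearization of a regularized objective $g_\alpha$.

The guarantees in [1] require a restricted isometry property (RIP), unit steplength and concavity of $g_\alpha$. The experiments in which NTP outperforms HTP lie outside this theory. They use $\alpha=5$ on $1000\times8000$ matrices with normalized columns, where concavity requires $\alpha\ge\lambda_{\max}(A^TA)\ge8$. Concavity is described in [1] as mainly a convenience, and the analysis without it is left open.

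Related work includes stochastic versions of NT [5] and RIP analyses of hard thresholding and its variants [6], [7]. Lower bounds for hard thresholding methods have been obtained from specially designed instances [8], [9], and Cartis and Thompson [10] studied the fixed points of IHT for Gaussian matrices. The use of $k>s$ is analyzed in [11]. The benchmark for Gaussian matrices and very sparse signals is $2s\log n$ measurements. As $s$ grows, this is attained by $\ell_1$-minimization [12] and by orthogonal matching pursuit [13]; see [14] for the thresholds of message passing. We know of no earlier proof that NTP needs fewer Gaussian measurements than HTP.

This paper examines how far the guarantee for NTP can be improved with and without concavity. The main results are as follows.

(i) If $A$ is Gaussian, $m\gtrsim k\log n$ and $n\gg m^2$, then concavity forces NT to coincide with IHT and NTP to coincide with HTP. This holds at each constant steplength for every regularizer constructed in [1] (Theorem 3.1).

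(ii) Let $s,k$ be fixed, let $m\sim Cs\log n$, and start from zero. For even $s$, concave NTP with unit steplength fails on an explicit signal if $2<C\le(k/s)^{1/4}$ (Theorem 3.2). For an arbitrary fixed steplength and large $s$, we obtain a lower bound on $C$ that grows from $2\sqrt2$ at $k=s$ to $4$ as $k/s\to\infty$ (Theorem 3.3).

(iii) In the same setting, let $C>2$ and let $k/s$ be large enough in terms of $C$. Then NTP with the weighted regularizer of [1] and one explicit nonconcave value of $\alpha$ recovers any given $s$-sparse signal (Theorem 4.1).

Thus, at the steplength analyzed in [1], concavity costs a factor in the number of measurements that is unbounded as $k/s$ grows. The proofs use a column-deletion argument in the spirit of Tropp and Gilbert [15]. In (iii), the entries of the signal are detected in successive groups, as in stagewise orthogonal matching pursuit [16].

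Section II recalls the algorithms and describes their limiting behavior on Gaussian matrices. The lower bounds are proved in Section III, and the guarantee without concavity is given in Section IV. Section V discusses the choice of $\alpha$ and the case $k=s$.

*Notation:* The columns of $A$ are $a_1,\dots,a_n$, and $\|\cdot\|$ is the Euclidean or spectral norm. The set $L_k(u)$ indexes the $k$ largest magnitudes of $u$, and ties are always broken by index. The vector $u_T$ agrees with $u$ on $T$ and vanishes elsewhere. The submatrix $A_T$ consists of the columns indexed by $T$, and $\otimes$ is the entrywise product. Indices and columns in $S=\operatorname{supp}(x)$ are called *true*, and the others *false*. We write "w.h.p." for "with probability tending to one as $n\to\infty$".

## II. Natural Thresholding with Gaussian Measurements

### A. The algorithms

Fix a steplength $\lambda>0$. At the iterate $x^{(p)}$, put
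$$\rho=y-Ax^{(p)},\qquad u=x^{(p)}+\lambda A^T\rho,\qquad T=L_k(u).$$
IHT moves to $u_T$. HTP moves to the least-squares solution on $\operatorname{supp}(u_T)$.

Natural thresholding uses the function
$$g_\alpha(w)=\|y-A(u\otimes w)\|^2+\alpha\phi(w),\qquad w\in[0,1]^n,$$
where $\alpha>0$. The regularizers constructed in [1] have the form
$$\phi(w)=\sum_i b_i\chi(w_i),\qquad \chi\in C^2[0,1],\quad \chi(0)=\chi(1),\tag{1}$$
with either $b_i\equiv1$ or $b_i\equiv u_i^2$.

> **NT and NTP algorithms** [1].
>
> S1. Let $w^-$ be the indicator vector of $T$. Compute the *scores* $\psi=-\nabla g_\alpha(w^-)$, and let $T^+$ index the $k$ largest scores.
>
> S2. NT sets $x^{(p+1)}=u_{T^+}$. NTP takes the least-squares solution on $\operatorname{supp}(u_{T^+})$.

The variants NT$_q$ and NTP$_q$ perform S1 up to $q$ times, replacing $T$ by $T^+$ each time. They stop early if the linearized objective does not decrease, and in particular if $T^+=T$. We call an algorithm *concave* if it uses a regularizer (1) and $g_\alpha$ is concave on $[0,1]^n$ at every iteration. Here $\alpha$ may depend on the data and on the iteration.

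The experiments in [1] use the *weighted regularizer*
$$\phi(w)=\sum_i u_i^2(w_i+\tfrac12)(\tfrac32-w_i).\tag{2}$$
With $\rho'=y-Au_T$ and $r=A^T\rho'$, its scores are
$$\psi_i=2u_ir_i+\alpha u_i^2\quad(i\in T),\qquad \psi_j=2u_jr_j-\alpha u_j^2\le r_j^2/\alpha\quad(j\notin T).\tag{3}$$

### B. Limit runs

Except in Theorem 3.1, we work in the following model.

**Assumption G.** The entries of $A$ are independent $N(0,1/m)$ variables. The integers $s\le k$ and the constant $C>0$ are fixed, and $m/\log n\to Cs$. The signal has at most $s$ nonzero entries, whose positions and values do not depend on $n$ or $A$. Finally, $y=Ax$ and $x^{(0)}=0$.

We put
$$\mu^2=\frac{2}{Cs}=\lim_{n\to\infty}\frac{2\log n}{m},\qquad t=k\mu^2 .$$

Consider a fixed number of iterations of HTP, or of NTP with (2) and constant $\alpha$. A *selection* is the computation of a set $T$ or $T^+$. A false column is *fresh* until it is first selected. List the selected false indices $j_1,j_2,\dots$ in order of first selection, and by rank within one selection. Let $P_l$ be the orthogonal projector onto the span of the true columns and $a_{j_1},\dots,a_{j_l}$. Put $\ell(v)=v-1-\log v$.

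**Lemma 2.1.** *Under Assumption G, there is a sequence $\varepsilon_n\to0$ such that w.h.p.:*

*(a) $\|A_S^TA_S-I\|\le\varepsilon_n$;*

*(b) for all $l\ge0$ and all $j\notin S\cup\{j_1,\dots,j_l\}$,*
$$\|P_la_j\|^2+\ell(\|a_j-P_la_j\|^2)\le\mu^2+\varepsilon_n;$$

*(c) for every unit vector $e$, at least $1/\varepsilon_n$ columns satisfy $\langle a_j,e\rangle\ge\mu-\varepsilon_n$.*

The proof is given in Appendix A.

Take any sequence of matrices satisfying (a)–(c), with $n\to\infty$, and label the selected false columns by their positions in the list. Along a subsequence, all selected sets and supports are constant, and the Gram matrix of the true and listed columns converges. The limit is nonsingular by (a) and (b). We realize it by vectors in a Euclidean space, still denoted $a_j$. The iterates, and all inner products and scores involving these columns, then converge. We call the result a *limit run*. Its true columns are orthonormal.

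*A property of the selected sets that holds in every limit run holds w.h.p.* Otherwise, matrices satisfying (a)–(c) and violating the property would exist for infinitely many $n$, and they would produce a limit run violating it.

A selection ranks a fresh column $a$ by a quadratic form $Q(a)$. This form is $\lambda^2\langle a,\rho\rangle^2$ for $T$, and $2\lambda\langle a,\rho\rangle\langle a,\rho'\rangle-\alpha\lambda^2\langle a,\rho\rangle^2$ for $T^+$. Being a product of two linear forms, $Q$ has at most one positive eigenvalue.

**Lemma 2.2.** *Consider a selection in a limit run, and let $W$ be the span of the true and previously selected columns. In the limit, all fresh columns satisfy $|\langle a_j,v\rangle|\le\mu\|v\|$ for $v\in W$. If $Q$ has an eigenvalue $\Lambda>0$ with unit eigenvector $e$, then:*

*(i) the $k$ largest values of $Q$ on fresh columns all tend to $\Lambda\mu^2$;*

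*(ii) each fresh column that is selected has the limit $a_j=\pm\mu e+\xi_j$, where $\xi_j$ is a unit vector orthogonal to the true columns and to all columns listed before $j$.*

*Proof.* The first assertion follows from Lemma 2.1(b), since $\ell\ge0$. It gives $Q(a_j)\le\Lambda\mu^2+o(1)$. By (c), at least $k$ fresh columns have inner product $\mu-o(1)$ with $e$. By (b), their projections onto $W$ tend to $\mu e$. This proves (i).

A selected fresh column therefore has limiting value $\Lambda\mu^2$, so its projection onto $W$ is $\pm\mu e$. Apply (b) with $l$ equal to the number of columns listed before it. This forces $P_la_j=\pm\mu e$ and $\|a_j-P_la_j\|=1$. $\square$

We call the value in (i) the *fresh level*. For hard thresholding we compare magnitudes, so the fresh level is $\lambda\mu\|\rho\|$ and $e=\rho/\|\rho\|$. Changing the sign of a false column does not affect any selection, so we take the sign $+$ in (ii).

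The fresh columns taken in one selection form a *block* $B$ with *direction* $e_B=e$. Put $\xi_B=|B|^{-1/2}\sum_{j\in B}\xi_j$ and
$$a_B=|B|^{-1/2}\sum_{j\in B}a_j=\mu\sqrt{|B|}\,e_B+\xi_B.\tag{4}$$
In all the runs below, a block is selected entirely or not at all. By symmetry, the iterates are then constant on blocks, and the residuals lie in the span of the true columns and the vectors $\xi_B$. For $v$ in this span and $j\in B$,
$$\langle a_j,v\rangle=\mu\langle e_B,v\rangle+|B|^{-1/2}\langle\xi_B,v\rangle.\tag{5}$$

We shall also use, for $D>0$, the elementary inequality
$$2\langle a,v\rangle\langle a,\zeta\rangle-D\langle a,v\rangle^2\le\langle a,\zeta\rangle^2/D.\tag{6}$$
If $\|v\|=1$ and $0\ne\zeta\perp v$, the form on the left has a positive eigenvalue $\Lambda$ with unit eigenvector $e$, where
$$\Lambda(\Lambda+D)=\|\zeta\|^2,\qquad e=\frac{\Lambda v+\zeta}{\sqrt{\Lambda^2+\|\zeta\|^2}}.\tag{7}$$

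## III. Lower Bounds under Concavity

We first show that concavity switches off the correction in step S1. In this theorem $k$ may grow with $n$.

**Theorem 3.1.** *Let $A$ have independent $N(0,1/m)$ entries. Suppose that $m\ge c\,k\log n$ for some fixed $c>0$ and that $n/m^2\to\infty$. Fix $\lambda>0$. Then w.h.p. the following holds for all $y\in\mathbb R^m$, all $k$-sparse initial points and all $q\ge1$: every concave NT$_q$ generates the iterates of IHT, and every concave NTP$_q$ generates those of HTP.*

*Proof.* We use two standard estimates. The singular values of a $d_1\times d_2$ standard Gaussian matrix, $d_1\ge d_2$, lie within $\sqrt{d_2}+z$ of $\sqrt{d_1}$ with probability at least $1-2e^{-z^2/2}$ [17]. Also, Chernoff's bound gives $\Pr(\ell(\|a_j\|^2)\ge z)\le2e^{-mz/2}$. Hence, w.h.p.,
$$\min_j\|a_j\|\gtrsim1,\qquad \max_{|J|\le2k}\|A_J\|\lesssim1,\qquad AA^T\succeq\frac n{2m}I,$$
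and any $m$ columns are linearly independent. Implied constants in this proof depend only on $c$ and $\lambda$.

Let $U=\operatorname{diag}(u)$. Define $\Theta=\lambda_{\max}(UA^TAU)$ if $b_i\equiv1$, and $\Theta=\|A_{\operatorname{supp}(u)}\|^2$ if $b_i\equiv u_i^2$. We may assume $u\ne0$. The Hessian of $g_\alpha$ at $(w,\dots,w)$ is $2UA^TAU+\alpha\chi''(w)\operatorname{diag}(b)$. Concavity therefore gives $\alpha\chi''\le-2\Theta$ on $[0,1]$. Since $\chi(0)=\chi(1)$, it follows that $\alpha\chi'(0)\ge\Theta$ and $\alpha\chi'(1)\le-\Theta$. Thus
$$\psi_i\ge2u_ir_i+\Theta b_i\quad(i\in T),\qquad \psi_j\le2u_jr_j-\Theta b_j\quad(j\notin T).\tag{8}$$

If $\rho=0$, then $u=u_T$ and $r=0$. By (8), every inner iteration retains $\operatorname{supp}(u)$, as required.

Suppose that $\rho\ne0$, and let $J=T\cup\operatorname{supp}(x^{(p)})$. Since $u_T$ is a best $k$-sparse approximation of $u_J$,
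$$\|u_T-x^{(p)}\|\le2\lambda\|A_J^T\rho\|\lesssim\|\rho\|.$$
Hence $\|r\|_\infty\le R$, where $R$ is a positive constant multiple of $\|\rho\|$. Outside $J$ we have $u=\lambda A^T\rho$, and this part of $u$ has squared norm $\gtrsim(n/m)\|\rho\|^2$. Consequently,
$$\|u\|\gtrsim R\sqrt{n/m},\qquad \min_{i\in T}|u_i|\gtrsim R/\sqrt m.$$

The largest eigenvalue of a positive semidefinite matrix of rank at most $m$ is at least its trace divided by $m$. It is also at least each diagonal entry. If $b_i\equiv1$, this gives
$$\Theta\gtrsim\max\{\|u\|_\infty^2,\|u\|^2/m\}\ge\|u\|_\infty\|u\|/\sqrt m\gtrsim\|u\|_\infty R\sqrt n/m.$$
By (8), for large $n$ the scores are positive on $T$ and negative elsewhere.

If $b_i\equiv u_i^2$, note that fewer than $m$ columns are orthogonal to $\rho$. Hence $|\operatorname{supp}(u)|\ge n-m-k$ and $\Theta\gtrsim n/m$. For large $n$, we get $\Theta|u_i|\ge3R$ on $T$. By (8), the scores are at least $3R^2/\Theta$ on $T$ and at most $R^2/\Theta$ elsewhere.

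In both cases $T^+=T$. $\square$

Assumption G implies the hypotheses of Theorem 3.1. It therefore suffices to construct signals on which HTP fails. An HTP iterate is determined by the selected set, so one repetition of that set determines the whole run.

**Theorem 3.2.** *Under Assumption G, let $s$ be even, let $\bar\lambda=\min\{\lambda,1\}$, and suppose that*
$$2<C\le(\bar\lambda^2k/s)^{1/4}.$$
*There is an $s$-sparse signal, depending only on $s$ and $C$, on which HTP and every concave NTP$_q$ w.h.p. enter a cycle of period two. Half of the true indices never occur in the support of an iterate.*

*Proof.* Put $d=s/2$, $\omega=d\mu^2=1/C$, $c=3\omega/4$ and $\tau=(k-d)\mu^2=t-\omega$. Since $k/s>16$,
$$\bar\lambda^2c^2\omega\tau=\frac9{16}\bar\lambda^2\omega^4\Big(\frac{2k}s-1\Big)\ge\frac9{16}\Big(2-\frac sk\Big)>1.\tag{9}$$
In particular, $\gamma:=1/(1+\tau c)$ satisfies $\gamma<\bar\lambda^2c\omega$.

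Let $x$ have $d$ *large* entries equal to $\mu\sqrt{(1-c)/\omega}>\mu$ and $d$ *small* entries equal to $\mu\sqrt{c/\omega}<\mu$. In a limit run,
$$y=\sqrt{1-c}\,y_1+\sqrt c\,y_2,$$
where $y_1$ and $y_2$ are the normalized sums of the two groups of true columns. They are orthonormal.

*Iteration 1.* The selected set $T_1$ consists of the large indices and a block $H_1$ with $a_{H_1}=\sqrt\tau\,y+\xi_{H_1}$. After the large columns are projected out, least squares fits $\sqrt c\,y_2$ by $\sqrt{\tau c}\,y_2+\xi_{H_1}$. The coefficient is $c\gamma\sqrt\tau$.

Hence $x^{(1)}$ equals $\mu c\gamma$ on $H_1$ and $\gamma x_i$ on the large indices. Its residual $\rho_1$ has norm $R=\sqrt{c\gamma}$, and $\langle a_i,\rho_1\rangle=\gamma x_i$ on the small indices.

*Iteration 2.* The fresh level is $\lambda\mu R$. On $T_1$ we have $|u_i|\le\gamma\mu/\sqrt\omega<\lambda\mu R$, because $\gamma<\lambda^2c\omega$. On the small indices, $u_i=\lambda\gamma\mu\sqrt{c/\omega}<\lambda\mu R$, because $\gamma<\omega$.

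Thus the selected set is a new block $H_2$ of size $k$ with direction $\rho_1/R$. Its columns are orthogonal to those of $T_1$. Since $\langle y,\rho_1\rangle=R^2$, the iterate $x^{(2)}$ equals $\mu R/(1+t)$ on $H_2$, and
$$\rho_2=y-\frac{\sqrt t\,R}{1+t}\,a_{H_2},\qquad\|\rho_2\|<1.$$

*Iteration 3.* On $T_1$ we have $u_i=\lambda\langle a_i,y\rangle\ge\lambda\mu$. All other magnitudes are smaller than $\lambda\mu$:

- The fresh level is $\lambda\mu\|\rho_2\|$.
- On the small indices, $u_i=\lambda x_i(1-t\gamma/(1+t))$.
- On $H_2$, $u_j=\mu R/(1+t)$, and $\lambda t>1$ by (9).

Therefore $T_1$ is selected again. $\square$

The signal above defeats HTP because the false columns absorb most of $y$. The coefficients of the detected true columns shrink by the factor $\gamma$, and these columns are then discarded. A sufficiently short step falls outside Theorem 3.2, so a second construction is needed. Define
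$$C^*(\nu)=\sqrt{\nu^2+6\nu+1}-\nu+1,\qquad\nu\ge1.$$
This function increases from $C^*(1)=2\sqrt2$ to the limit $4$.

**Theorem 3.3.** *Under Assumption G, suppose that $k>4\lambda^2+3$ and*
$$4\le Cs<C^*(k/s)\,(s-1).$$
*There is an $s$-sparse signal on which HTP and every concave NTP$_q$ w.h.p. reach a fixed point or a cycle of period two. Only one true index ever occurs in the support of an iterate.*

*Proof.* Put $d=s-1$, $\sigma=d\mu^2$, $\tau=(k-1)\mu^2$ and $\nu=k/s$. The hypothesis $2/\sigma<C^*(\nu)$ is equivalent to $\sigma>(1+\nu\sigma)/(1+2\nu\sigma)$. Since $\tau\ge\nu\sigma$, it gives
$$\sigma>c_*:=\frac{1+\tau}{1+2\tau}.$$
Choose $c_0>0$ such that
$$c_*<c_1:=\frac1{1+\tau c_0}<\min\{\sigma,1\},\tag{10}$$
and define $c_{l+1}=1-\tau c_l/(1+\tau)$ for $l=1,2$. This recursion is a decreasing contraction with fixed point $c_*$. Hence
$$c_0<\frac1{1+\tau}<c_2<c_*<c_3<c_1<\sigma.\tag{11}$$

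Take the signal
$$x_1=\sqrt{1-c_0},\qquad x_2=\dots=x_s=\sqrt{c_0/d}.\tag{12}$$
In a limit run, put $y_1=a_1$ and $y_2=d^{-1/2}(a_2+\dots+a_s)$. Since $k\ge4$ and $\mu^2\le1/2$, we have $x_1^2>\tau/(1+\tau)>\mu^2$. The other entries are smaller than $\mu$. The first selected set is therefore $\{1\}\cup H_1$, where $H_1$ is a block with direction $y$.

From now on, divide the signal and all iterates by $\sqrt{c_0}$. Let $\rho_l$ be the least-squares residual on $\{1\}\cup H_l$. For $l=1,2$, let $H_{l+1}$ denote the block of size $k-1$ with direction $\rho_l/\|\rho_l\|$, if the run creates it. Projecting out $y_1$ and using (4), we obtain
$$\rho_1=y_2-c_1\sqrt{\tau c_0}\,(\sqrt{\tau c_0}\,y_2+\xi_{H_1}),\qquad \rho_{l+1}=y_2-\frac{\sqrt{\tau c_l}}{1+\tau}\,a_{H_{l+1}}.$$
Thus $\|\rho_l\|^2=\langle\rho_l,y_2\rangle=c_l$. The columns of $H_{l+1}$ are orthogonal to $y_1$ and to those of $H_l$. This gives the following values, in units of $\mu$.

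| Current block | Its coefficients | $A^T\rho_l$ on $H_1$ | $A^T\rho_l$ on $H_2$ | Largest fresh correlation |
|---|---|---|---|---|
| $H_1$ | $c_1\sqrt{c_0}$ | $0$ | – | $\sqrt{c_1}$ |
| $H_2$ | $\sqrt{c_1}/(1+\tau)$ | $\sqrt{c_0}$ | $0$ | $\sqrt{c_2}$ |
| $H_3$ | $\sqrt{c_2}/(1+\tau)$ | $\sqrt{c_0}/(1+\tau)$ | $\sqrt{c_1}$ | $\sqrt{c_3}$ |

For $2\le i\le s$, (11) gives $\langle a_i,\rho_l\rangle=c_l/\sqrt d<\mu\sqrt{c_l}$. These indices are therefore not selected. The coefficient of $a_1$ is always at least
$$c_1\sqrt{(1-c_0)/c_0}>\sqrt\tau/2>\lambda\mu,$$
so index 1 is retained.

By (11), the strongest competitor of the current block is a fresh block for $l=1,2$, and it is $H_2$ for $l=3$. A tie between the current block and this competitor occurs only if
$$\lambda^2\in\Big\{c_0c_1,\ \frac{c_1}{(1+\tau)^2c_2},\ \frac{c_2}{(1+\tau)^2c_1}\Big\}.$$
Each expression is strictly monotone in $c_0$. We exclude the at most three values of $c_0$ that produce a tie.

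At each stage, the current block is then either retained, giving a fixed point, or replaced entirely. If it is never retained, the sequence of blocks is $H_1,H_2,H_3,H_2,H_3,\dots$. $\square$

## IV. Guaranteed Performance without Concavity

The obstructions above disappear for a suitable constant $\alpha$. Concavity with the regularizer (2) requires $\alpha\gtrsim n/m$, as seen in the proof of Theorem 3.1. The value used here stays bounded as $n\to\infty$.

**Theorem 4.1.** *For every $C>2$ there is a constant $\nu_0(C)$ with the following property. Under Assumption G, let $k\ge\nu_0(C)s$, and run NTP with the regularizer (2) and*
$$\lambda=1,\qquad \alpha=2t+\frac54-\frac2C.\tag{13}$$
*Then, for each signal $x$ with at most $s$ nonzero entries, w.h.p. $x^{(p)}=x$ for all $p\ge s$.*

The proof is given in Appendix B. Its mechanism is as follows. Hard thresholding proposes some true columns and a block of false columns aligned with the residual. The parameter (13) places the fresh level of the scores strictly between these two groups. Step S1 therefore keeps the true columns and exchanges the false ones for a block nearly orthogonal to all true columns. That block has little effect on the subsequent least-squares fit.

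**Corollary 4.2.** *Let $2<C<4$. Under Assumption G, let $s$ be even, and let $s$ and $k/s$ be sufficiently large in terms of $C$. Then NTP with (2) and (13) recovers each $s$-sparse signal w.h.p. For every constant $\lambda>0$, however, there is an $s$-sparse signal on which HTP and every concave NTP$_q$ fail w.h.p.*

*Proof.* The first assertion is Theorem 4.1. For $\lambda\le1$, apply Theorem 3.3. For $\lambda\ge1$, apply Theorem 3.2 with $k/s\ge256$. $\square$

## V. Further Discussion on the Parameter and the Sparsity Level

The value (13) lies between $2t+\frac14$ and $2t+\frac54$. One might hope that any larger $\alpha$ below the concavity threshold would also work. In fact, (13) is within an additive constant of the largest value for which Theorem 4.1 can hold.

**Proposition 5.1.** *Under the hypotheses of Theorem 3.2 with $\lambda=1$, fix $\alpha\ge2t+3$. On the signal of that theorem, NTP$_q$ with the regularizer (2) w.h.p. follows the same cycle as HTP.*

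*Proof.* We use the notation of that proof and check that $T^+=T$ in the first three iterations. By (9), $\tau>1$ and $\tau\le R^{-2}=\tau+1/c\le2t$.

In iterations 1 and 3, we have $u_T=(A^Ty)_{T_1}$ and
$$\rho'=-\tau y+\sqrt c\,y_2-\sqrt\tau\,\xi_{H_1}.$$
The scores are $(\alpha-2\tau)x_i^2$ on the large indices and $(\alpha-2\tau-2+2c)\mu^2$ on $H_1$. Both exceed $\mu^2$. The remaining scores are smaller than $\mu^2$:

- On the small indices, $u_i>0>r_i$, so the scores are negative.
- On $H_2$, in iteration 3, $r_j=\mu R$. By (3), the scores are at most $\mu^2R^2/\alpha$.
- For fresh columns, write $\rho'=-\tau\rho+\zeta$. Since $\|\rho-y\|\le R$, we have $\|\zeta\|\le\sqrt{c+\tau}+\tau R\le2\sqrt t$. By (6), the scores are at most $4t\mu^2/(\alpha+2\tau)<\mu^2$.

In iteration 2, $\rho'=-t\rho_1+\zeta$ with $\zeta=y-\sqrt t\,R\,\xi_{H_2}$. The scores on $H_2$ are $(\alpha-2t)\mu^2R^2\ge3\mu^2R^2$. Again the remaining scores are smaller:

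- On $H_1$, $u_j=\mu R^2$ and $r_j=\mu$, so the scores are at most $2\mu^2R^2$.
- On $S$, $u_i=\gamma x_i$ and $r_i\le x_i$. The scores are negative because $\alpha>2/\gamma$.
- For fresh columns, $\|\zeta\|^2=1+tR^2\le3tR^2$, so (6) bounds the scores by $\mu^2R^2$. $\square$

Theorem 4.1 needs $k$ to be a large multiple of $s$. For $k=s$, we prove a separation on a particular family of signals. It uses $(\alpha,\lambda)=(3,2)$, one of the pairs tested in [1].

**Proposition 5.2.** *Under Assumption G, let $k=s\ge5$ and $Cs=\frac94(s-1)$. There is an open interval around $1/2$ such that, for each $c_0$ in it, NTP with (2) and $(\alpha,\lambda)=(3,2)$ w.h.p. recovers the signal (12) in two iterations. For each steplength satisfying $4\lambda^2+3<s$, HTP fails w.h.p. on each of these signals, with at most three exceptions.*

The proof is given in Appendix C.

## VI. Conclusions

For sufficiently wide Gaussian matrices and the regularizers of [1], concavity reduces natural thresholding to hard thresholding. At fixed sparsity, no refinement of the analysis under this assumption can get past the lower bounds of Section III. Without it, the original NTP algorithm recovers any given signal from $(2+\varepsilon)s\log n$ noiseless measurements, provided that $k/s$ is large.

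Apart from Theorem 3.1, our results concern fixed $s$ and $k$, and they give no explicit bound on the required $n$. We have not shown that the exponent $1/4$ or the constants $C^*(\nu)$ are best possible. Extending the recovery guarantee to $k=s$, to noisy measurements and to sparsity growing as a power of $n$ remains open.

## Appendix A: Proof of Lemma 2.1

*Proof.* It suffices to prove the assertions for each fixed small $\varepsilon>0$ and then let $\varepsilon$ tend to zero slowly. Part (a) is the law of large numbers.

For (b), fix $j\notin S$ and run the algorithm with the same $y$ after deleting column $j$. Let $P_l^{(j)}$ be the corresponding projector, whenever that run lists at least $l$ columns. This run is independent of $a_j$.

The value by which a selection ranks a column depends only on that column, on $y$, and on the earlier selections and their columns. Deleting $j$ therefore changes no selection before the first one that contains $j$. Within that selection, it does not change the columns ranked above $j$. Hence $P_l=P_l^{(j)}$ whenever $j\notin\{j_1,\dots,j_l\}$.

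Condition on the run without $j$, and put $X=\|P_l^{(j)}a_j\|^2$ and $Y=\|a_j-P_l^{(j)}a_j\|^2$. Then $mX$ and $mY$ are independent chi-square variables with $O(1)$ and $m-O(1)$ degrees of freedom. For fixed $z\ge0$, Chernoff's bound gives
$$\Pr(X\ge z)\le e^{-m(z-o(1))/2},\qquad\Pr(\ell(Y)\ge z)\le e^{-m(z-o(1))/2}.$$
Divide $[0,\mu^2+\varepsilon]$ into finitely many intervals of length at most $\varepsilon/2$. Distinguishing the interval that contains $X$, and the case $X>\mu^2+\varepsilon$, we obtain
$$\Pr\big(X+\ell(Y)>\mu^2+\varepsilon\big)\le e^{-m(\mu^2+\varepsilon/2-o(1))/2}=o(1/n).$$
A union bound over $j$ and the boundedly many values of $l$ proves (b).

For (c), w.h.p. all column norms are at most a constant $\Gamma$. Take an $\varepsilon/(2\Gamma)$-net of the unit sphere with at most $(1+4\Gamma/\varepsilon)^m=n^{O(1)}$ points. For a point $e$ of the net, the number of columns with $\langle a_j,e\rangle\ge\mu-\varepsilon/2$ is binomial. Its mean is
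$$n^{1-(1-\varepsilon/(2\mu))^2+o(1)}\ge n^{c}$$
for some $c>0$. It falls below half its mean with probability at most $\exp(-n^c/8)$. A union bound over the net proves (c). $\square$

## Appendix B: Proof of Theorem 4.1

*Proof.* Put $\sigma=s\mu^2=2/C<1$ and $\sigma_1=(1+\sigma)/2$. Then $t=\sigma k/s$ and
$$\alpha=2t+\tfrac14+(1-\sigma).$$
The constants in $O(\cdot)$ below are absolute, and $t$ is taken large in terms of $\sigma$ only. We assume $x\ne0$ and work in a limit run. For $J\subseteq S$, let $P_J$ denote the projector onto the span of the columns indexed by $J$.

At the start of an iteration, let $F$ be the true part of the current support, and let $M=S\setminus F$. Suppose that $M\ne\emptyset$. The algorithm commutes with scaling, so we normalize $\|x_M\|=1$ and put $h=Ax_M$. We maintain three properties.

- **(P1)** The current support is $F\cup B$ for a block $B$. Moreover, $\|P_Sa_B\|\le2$ and $|\langle a_B,a_i\rangle|\le2|x_i|$ for $i\in S$.
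- **(P2)** $x_i^2\ge\mu^2/\sigma_1$ for $i\in F$.
- **(P3)** Every block created so far has at least $k-s$ elements. Its direction $e$ satisfies $P_Me=\theta h$ for some $\theta$ with $|\theta|\le\sqrt{\sigma_1}$.

Initially $F$ is empty and there are no blocks. In that case the terms involving $B$ below are omitted.

*Step 1: The least-squares residual.* Put $\tilde a=a_B-P_Fa_B$. By (4), (P1) and (P3), $\|\tilde a\|^2\ge t-4$. Therefore
$$\rho=h-z\tilde a,\qquad z=\frac{\langle a_B,h\rangle}{\|\tilde a\|^2}=O(1/t).$$
It follows that $\|\rho-h\|=O(t^{-1/2})$ and
$$c:=\|\rho\|^2=\langle\rho,h\rangle=1-O(1/t)\le1.$$
By (P3), $P_M\rho$ is a multiple of $h$, so $P_S\rho=ch$. The current iterate equals $z/\sqrt{|B|}$ on $B$. On $F$ it equals
$$x_i-z\langle a_B,a_i\rangle=(1+O(1/t))x_i.$$

*Step 2: Hard thresholding.* The fresh level is $\mu\sqrt c$. By (P2), the magnitudes of $u$ on $F$ exceed it. On $B$ they are $O(\mu t^{-3/2})$. On the other old blocks, (5) and (P3) bound them by
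$$\mu\big(\sqrt{\sigma_1}+O(t^{-1/2})\big)<\mu\sqrt c.$$
On $M$ we have $u_i=cx_i$.

Hence $T=F\cup N\cup H$, where $N\subseteq M$ and $H$ is a new block with direction $v=\rho/\sqrt c$. With $M'=M\setminus N$, we have
$$cx_i^2\ge\mu^2\quad(i\in N),\qquad cx_i^2\le\mu^2\quad(i\in M').\tag{14}$$
These inequalities hold however limiting ties are resolved. They imply
$$\|x_{M'}\|^2\le\sigma/c\le\sigma_1<1,\tag{15}$$
so $N$ is nonempty.

Put $\tau=|H|\mu^2$ and $\beta=c\|x_N\|^2\in[0,1]$. We have $|H|\ge k-s+|M'|$, and (14) gives $\beta\ge c-|M'|\mu^2$. Thus
$$t-\sigma\le\tau\le t,\qquad\tau+\beta\ge t-\sigma+c.\tag{16}$$

*Step 3: The scores.* The residual of $u_T$ is
$$\rho'=\rho-cAx_N-\sqrt{c\tau}\,a_H+za_B.$$
We write it as $\rho'/\sqrt c=(1-\tau-\beta)v+\zeta$, where
$$\zeta=-\sqrt\tau\,\xi_H+\zeta_0,\qquad\zeta_0=\beta v-\sqrt c\,Ax_N+\frac z{\sqrt c}\,a_B.$$
The vector $\zeta_0$ is orthogonal to $v$ and to $\xi_H$, and $\|\zeta_0\|=O(1)$.

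Consider a column $a$ outside $T$ whose current coefficient is zero. By (3), its score divided by $c$ is
$$2\langle a,v\rangle\langle a,\zeta\rangle-D\langle a,v\rangle^2,\qquad D=\alpha+2\tau+2\beta-2=4t+O(1).$$
Since $\|\zeta\|^2=t+O(1)$, formula (7) shows that the fresh level is $c\Lambda\mu^2$, with
$$\Lambda=\tfrac14+O(1/t).$$
We compare all other scores with this level.

- For $j\in H$, we have $u_j=\mu\sqrt c$ and $r_j=-(\tau+\beta)u_j$. By (16),
$$\psi_j=c\mu^2(\alpha-2\tau-2\beta)\le c\mu^2\big(\tfrac14-(1-\sigma)+O(1/t)\big).$$

- For $i\in N$, we have $r_i=-\tau u_i+z\langle a_B,a_i\rangle=-(\tau+O(1/t))u_i$. By (14) and (16),
$$\psi_i\ge c\mu^2\big(\tfrac14+(1-\sigma)-O(1/t)\big).$$

- For $i\in F$, we have $r_i=z\langle a_B,a_i\rangle=O(1/t)u_i$. Hence $\psi_i\ge t\mu^2$.

- For $j$ in $M'$ or in an old block, $\langle a_j,\zeta\rangle=\langle a_j,\zeta_0\rangle=O(\mu)$. This follows from (P1) and (14) for $M'$, and from (5) for the blocks. If $j\notin B$, then (6) gives $\psi_j\le O(\mu^2/t)$. If $j\in B$, then $\langle a_j,v\rangle=0$, so $r_j=O(\mu)$ and (3) gives the same bound.

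For large $t$, the scores on $F\cup N$ are above the fresh level, and those of all other nonfresh columns are below it. Therefore
$$T^+=F\cup N\cup B',$$
where $B'$ is a new block of size $|H|$ whose direction $e'$ is given by (7). All entries of $u$ on $T^+$ are nonzero, since $\langle e',v\rangle>0$.

*Step 4: Restoring the three properties.* Suppose that $M'\ne\emptyset$. We have
$$P_S(\Lambda v+\zeta)=\sqrt c\,\big((\Lambda+\beta)h-Ax_N\big)+\frac z{\sqrt c}\,P_Sa_B.\tag{17}$$
The first term has norm at most $3/2$, and its coordinate along $a_i$ is at most $\frac32|x_i|$ in magnitude. The second term is an $O(1/t)$ multiple of $P_Sa_B$. Since $\|\zeta\|^2\ge\tau$, the vector $P_Sa_{B'}$ is (17) multiplied by a number in $(0,1]$. Renormalizing by $\|x_{M'}\|$ only increases the $|x_i|$, so (P1) is restored.

Before renormalization, $x_i^2\ge\mu^2$ on $F\cup N$. Thus (15) restores (P2).

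For every block, the projection of its direction under $P_{M'}$ is $\theta Ax_{M'}$ with $|\theta|\le1$. For the old blocks this follows from (P3). For $H$ we have $\theta=\sqrt c$, and for $B'$ formula (17) gives $\theta=O(t^{-1/2})$. Thus (15) also restores (P3).

Each iteration adds a true index and loses none. Hence, w.h.p., the selected support contains $S$ within $s$ iterations. Its columns are linearly independent, so least squares returns $x$ exactly. From then on $u=x$ and $r=0$. By (3), the scores are positive on $S$ and zero elsewhere, and the algorithm remains at $x$. $\square$

## Appendix C: Proof of Proposition 5.2

*Proof.* We use the notation of the proof of Theorem 3.3. Here $\sigma=\tau=8/9$ and $d\ge4$. At $c_0=1/2$, condition (10) reads $17/25<9/13<8/9$. It remains true nearby, which proves the assertion about HTP.

For NTP it suffices to treat $c_0=1/2$, since all comparisons below are strict and depend continuously on $c_0$. In a limit run, $y=(y_1+y_2)/\sqrt2$.

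*Iteration 1.* Hard thresholding selects $\{1\}\cup H$, where $H$ has direction $y$. Then
$$\rho'=-2\tau y+\zeta,\qquad\zeta=\frac{y_2-y_1}{\sqrt2}-2\sqrt\tau\,\xi_H.$$
A fresh column is scored by twice the form in (6), with $v=y$, $D=86/9$ and $\|\zeta\|^2=41/9$. By (7),
$$\Lambda=\frac{\sqrt{2218}-43}9\approx0.4551.$$
The fresh level is $2\Lambda\mu^2<1/4$. Index 1 has score $4-4\tau=4/9$. The scores on $H$ are $4\mu^2(1-2\tau)<0$. The other true indices have $u_i>0>r_i$, and hence negative scores.

Thus $T^+=\{1\}\cup B$ for a new block $B$. By (4) and (7),
$$\big(\langle a_B,y_1\rangle,\langle a_B,y_2\rangle,\langle a_B,\xi_H\rangle\big)=\frac{\big(\tfrac23(\Lambda-1),\ \tfrac23(\Lambda+1),\ -\tfrac{16}9\big)}{\sqrt{\Lambda^2+41/9}}\approx(-0.1665,\ 0.4445,\ -0.8146).$$

*Iteration 2.* Rescale so that $y=y_1+y_2$. The least-squares coefficient of $a_B$ and the squared residual norm are
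$$z=\frac{\langle a_B,y_2\rangle}{17/9-\langle a_B,y_1\rangle^2}\approx0.2388,\qquad c=1-z\langle a_B,y_2\rangle\approx0.8938.$$
The coefficient of $a_1$ is approximately $1.040$.

The quantity $\sqrt d\,|u_j|/2$ equals $c$ on $\{2,\dots,s\}$ and exceeds 1 at index 1. Its fresh level is $\sqrt{\tau c}<c$, because $c>8/9$. It equals $z/2$ on $B$, and on $H$ it equals
$$\tfrac23-z\big(\tfrac23\langle a_B,y_2\rangle+\langle a_B,\xi_H\rangle\big)\approx0.790.$$
Hence $T=S$.

Now $\rho'=(1-u_1)y_1+(1-2c)y_2$ has norm less than 1 and lies in the span of the true columns. Every false column therefore has $|r_j|\le\mu$, and its score is at most $\mu^2/3<1/d$ by (3). The score of index 1 exceeds 3, and the other true indices have score $(4c+4c^2)/d>6/d$. Thus $T^+=S$, and $x^{(2)}=x$. $\square$
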